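\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper,portrait]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{xpl}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\te}{\theta}
\newcommand{\Te}{\Theta}
\newcommand{\bTe}{\overline{\Theta}}
\newcommand{\hte}{\widehat{\theta}}
\newcommand{\ind}{\mathbf{1}}

\title{\textsf{On the strong consistency \\ of $\Phi$-estimators in convex models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

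\begin{document}

\maketitle

\begin{abstract}
  By a theorem of Pfanzagl, maximum likelihood is consistent in compact
  concave models and in nonparametric mixtures, with no integrability
  condition on the envelope of the model. We find all the $\Phi$-estimators of
  Chafa\"\i\ and Concordet which share this property. It holds if and only if
  $u+\int_0^u v\,d\Phi(v)$ is comparable to a concave function. For every
  $\Phi$, we give the weakest possible condition on the envelope. Least
  squares and the robust density power divergences do not have the property:
  they fail at every mixing distribution for a small perturbation of the
  Gaussian kernel.
\end{abstract}

\section{Introduction}

Wald's proof \cite{wald} of the consistency of maximum likelihood requires the
local suprema of the log-likelihood to be integrable. Conditions of this kind
remain in the work of Kiefer and Wolfowitz \cite{kw} and Perlman
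\cite{perlman}, and in the versions for $M$-estimators, see \cite[Theorem
5.14]{vdv} and, for a recent one, \cite{rs}. The examples of Bahadur
\cite{bahadur} and Ferguson \cite{ferguson} show that compactness and
continuity alone are not enough.

Convexity changes the situation. Building on an idea of Wang \cite{wang},
Pfanzagl \cite{pf} proved that no integrability condition is needed when the
density is a concave function of the parameter. This covers nonparametric
mixtures. Van de Geer \cite{vdg} and Patilea \cite{patilea} developed the
argument with empirical processes, and Chen \cite{chen} gives a survey. All
these results concern the logarithmic contrast.

Chafa\"\i\ and Concordet \cite{cc} recast Pfanzagl's proof in terms of a map
$a^*$ which contracts the model towards the true parameter. In their Example
1.2, they also replace the logarithm by a general function $\Phi$, and suggest
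a study of the resulting ``$\Phi$-estimators''. They apply the contraction only
to $\Phi=\log$. This leads to our question: \emph{for which functions $\Phi$ is
Pfanzagl's theorem true?}

The contrasts in question are also known as separable Bregman scores
\cite{gd}. They include least squares and the density power divergences of
Basu, Harris, Hjort and Jones \cite{bhhj}, which are a standard robust
substitute for the likelihood. Their parametric theory is presented in
\cite{dmv}. They have been used for finite normal mixtures \cite{fe}, for
convex combinations of a dictionary \cite{ne}, and, in the quadratic case, for
convex and $k$-monotone densities \cite{gjw,bw}. To our knowledge, the available
consistency results rely on an envelope or complexity condition, or on the
shape of a particular model, and the question above has not been considered.

Theorem \ref{th:phi} answers it by a necessary and sufficient condition on
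$\Phi$. Theorem \ref{th:test} gives, for each $\Phi$ and each true density, the
exact integral test on the envelope, with and without convexity. The positive
halves use the contraction of \cite{wang,pf,cc} and Wald's covering argument.
The negative halves use thin spikes, as in \cite{bahadur,ferguson}. The
additional difficulty is that a convex model lets the estimator exploit a
spike while giving it a small weight. This is what saves the likelihood, and
the spikes must be designed to prevent it.

Throughout, $\Phi:(0,\infty)\to\dR$ is continuous and strictly increasing, and
$$
\Psi(u):=\int_0^u\!v\,d\Phi(v)
$$
is assumed finite. We set $\Psi(0):=0$ and
$\Phi(0):=\Phi(0+)\in[-\infty,\infty)$. Let $Q$ be a $\si$-finite measure on a
measurable space $\cX$. We write $Qf:=\int f\,dQ$, we denote by $\|\cdot\|_p$
the norm of $\mathrm{L}^p(Q)$, and we put $J(f):=Q\Psi(f)\in[0,\infty]$.

A \emph{model} is a family $(f_\te)_{\te\in\Te}$ of positive measurable
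functions with $Qf_\te\leq1$, where $\Te$ is a dense subset of a compact metric
space $\bTe$, and where, for each $x$, the map $\te\mapsto f_\te(x)$ extends to
a continuous map from $\bTe$ to $[0,\infty)$. An \emph{envelope} is a finite
measurable function $K$ such that $f_\te\leq K$ for all $\te$. Every model has
one, namely $\max_{\bTe}f_\te$. The model is \emph{identifiable} if
$\te\mapsto f_\te\,dQ$ is injective on $\Te$. We consider three kinds of
models.
\begin{itemize}
\item The model is \emph{convex} if the set $\{f_\te:\te\in\Te\}$ is convex.
\item It is \emph{concave} if $\Te=\bTe$ is a convex subset of a linear space
  and $\te\mapsto f_\te(x)$ is concave for each $x$. Up to a null set, this is
  the setting of \cite[Corollary 2.4]{cc}.
\item It is a \emph{mixture model} over $\cZ$ if $\Te=\cM_1(\cZ)$ is the set of
  probability measures on a locally compact Hausdorff space $\cZ$ with
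  countable base, and $f_\te(x)=\int k(x,z)\,d\te(z)$. Here each $k(\cdot,z)$
  is a positive probability density, and each $k(x,\cdot)$ is continuous and
  vanishes at infinity. The space $\bTe$ is the vague closure of $\Te$ among
  sub-probabilities.
\end{itemize}
A mixture model is convex. It is also concave when $\cZ$ is compact.

The observations $X_1,X_2,\ldots$ are i.i.d.\ with law $P^*$ and density
$f^*=f_{\te^*}$, where $\te^*\in\Te$. \emph{We always assume that
$J(f^*)<\infty$.} With $\dP_n$ the empirical measure, the contrast of
\cite{cc} is
$$
M_n(f):=\dP_n\Phi(f)-J(f)+Qf\in[-\infty,\infty),
\qquad M_n(\te):=M_n(f_\te).
$$
Its supremum over $\Te$ is finite, since it lies between $M_n(f^*)$ and
$\dP_n\Phi(K)+1$. Estimators $\hte_n\in\Te$ are \emph{asymptotic
$\Phi$-estimators} if
$$
\sup_\Te M_n-M_n(\hte_n)\longrightarrow0\quad\text{almost surely (a.s.).}
$$
Measurable ones always exist. Indeed, the set of triples
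$(\te,J(f_\te),Qf_\te)$ with $J(f_\te)<\infty$ is separable, so the supremum
can be taken over a fixed countable set.

We call $(\hte_n)$ \emph{strongly consistent} if $\|f_{\hte_n}-f^*\|_1\to0$
a.s. In an identifiable concave or mixture model, this is equivalent to
$\hte_n\to\te^*$ a.s. One direction is Scheff\'e's lemma. For the other, a
limit point $\te\in\bTe$ of $(\hte_n)$ satisfies $f_\te=f^*$ almost everywhere.
It belongs to $\Te$, because $\te(\cZ)=Qf_\te=1$ in the mixture case, and so it
equals $\te^*$.

\begin{xpl}[Powers]\label{xp:pow}
  For $\al>-1$, let $\Phi_\al(u):=u^\al/\al$ if $\al\neq0$, and
  $\Phi_0:=\log$. Then $\Psi(u)=u^{1+\al}/(1+\al)$. The value $\al=0$ gives
  maximum likelihood, $\al=1$ gives least squares, and $\al>0$ gives the
  estimators of \cite{bhhj}.
\end{xpl}

\begin{xpl}[Shifted logarithm]\label{xp:shift}
  For $c>0$, let $\Phi(u):=\log(c+u)$, so that $\Psi(u)=u-c\log(1+u/c)$. Like
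  the positive powers, this function is bounded below, which limits the effect
  of observations at which the density is very small. The contrast is concave
  in $f$.
\end{xpl}

\section{Main results and Corollaries}

The answer to our question depends only on the function
$$
\rho(u):=1+\frac{\Psi(u)}{u},\qquad u>0.
$$
Note that $P^*\rho(f^*)=1+J(f^*)<\infty$.

\begin{thm}\label{th:phi}
  Consider the condition
  \begin{equation}\label{eq:G}\tag{G}
    \text{there is $C<\infty$ such that $\rho(u)\leq C\rho(t)$ whenever
      $0<t\leq u$.}
  \end{equation}
  \begin{enumerate}
  \item[(a)] If \eqref{eq:G} holds, then asymptotic $\Phi$-estimators are
    strongly consistent in every convex model, and in every concave model such
    that $J(f_\te)<\infty$ for all $\te$.
  \item[(b)] If \eqref{eq:G} fails, there exist an interval $\cX$, with
    Lebesgue measure, and an identifiable mixture model over $[0,1]$ with
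    $\sup_\te J(f_\te)<\infty$, such that for $\te^*=\de_0$ every sequence of
    asymptotic $\Phi$-estimators converges a.s.\ to $\de_1$.
  \end{enumerate}
\end{thm}

The finiteness of $J(f_\te)$ in (a) is part of the definition of
$\Phi$-estimators in \cite{cc}. In (b), the contrast is upper semi-continuous
on a compact set. Exact maximizers therefore exist, and they too converge to
the wrong point.

When \eqref{eq:G} fails, some control of the model is needed. Given $f^*$, a
finite measurable function $K\geq f^*$, and $\la\in(0,1]$, define
$$
\De_\la(x):=\max_{f^*(x)\leq u\leq K(x)}
\Bigl(\Phi(u)-\Phi\bigl(\la f^*(x)+(1-\la)u\bigr)\Bigr).
$$
This function is finite, non-negative and measurable, and
$\De_1=\Phi(K)-\Phi(f^*)$.

\begin{thm}\label{th:test}
  Let $f^*$ be a positive probability density with $J(f^*)<\infty$, and let
  $K\geq f^*$ be finite and measurable.
  \begin{enumerate}
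  \item[(a)] If $P^*\De_{1/2}<\infty$, then asymptotic $\Phi$-estimators are
    strongly consistent in every convex model with true density $f^*$ and
    envelope $K$. If $P^*\De_1<\infty$, convexity is not needed.
  \item[(b)] If $Q$ is atomless and $P^*\De_{1/2}=\infty$, there is an
    identifiable mixture model over $[0,1]$, with envelope $K$, with
    $f_{\de_0}=f^*$ and $\sup_\te J(f_\te)<\infty$, in which every sequence of
    asymptotic $\Phi$-estimators converges a.s.\ to $\de_1$.
  \item[(c)] If $Q$ is atomless and $P^*\De_1=\infty$, there is an identifiable
    model of probability densities indexed by $\Te=[0,1]$, with envelope $K$,
    with $f_0=f^*$ and $\sup_\te J(f_\te)<\infty$, in which every sequence of
    asymptotic $\Phi$-estimators converges a.s.\ to $1$.
  \end{enumerate}
\end{thm}

Both Theorems are proved in section \ref{se:proof}. The second sentence of (a)
is a form of Wald's theorem, included for comparison.

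\begin{rem}[Optimality of the map $a^*$]
  The condition $P^*\De_{1/2}<\infty$ is the integrability requirement in
  assumption \textbf{(A2)} of \cite{cc}, applied to the term $\Phi(f)$ of the
  contrast and to the map $a^*(f)=(f+f^*)/2$. Part (b) shows that when only
  $f^*$ and $K$ are known, no other map and no other method can give a better
  condition.
\end{rem}

\begin{rem}[Meaning of the growth condition]
  Condition \eqref{eq:G} says that $\omega(u):=u+\Psi(u)$ lies between two
  positive multiples of a concave function. This is the classical description
  of quasi-concave functions. If \eqref{eq:G} holds, the concave function
  $u\mapsto\inf_{t>0}\omega(t)(1+Cu/t)$ lies between $\omega$ and
  $(1+C)\omega$. Conversely, $g(u)/u$ is non-increasing for every non-negative
  concave $g$ on $(0,\infty)$.

  The condition holds when $\Psi(u)\leq Cu$, but $\rho$ need not be bounded:
  $\Phi(u)=\log u-u^{-1/2}$ gives $\Psi(u)=u+\sqrt{u}$. It is also a genuine
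  restriction near zero. Let $\chi$ be smooth and non-decreasing, equal to $-1$
  on $(0,1/2]$ and to $0$ on $[1,\infty)$. Let $u_j:=2^{-j^2}$ and
  $\Phi(u):=\log u+\sum_{j\geq1}j\chi(u/u_j)$. Then $\Phi=\log$ on
  $[1,\infty)$, but \eqref{eq:G} fails, since $\rho(u_j)\geq j/2$ while
  $\rho(u_j/2)\leq2+2u_j^{-1}\sum_{i>j}iu_i$ is bounded.
\end{rem}

Theorem \ref{th:test} also identifies the functions $\Phi$ for which there is
no example of Bahadur--Ferguson type at all.

\begin{cor}[Arbitrary models]\label{co:wald}
  Asymptotic $\Phi$-estimators are strongly consistent in every model, on every
  $(\cX,Q)$, if and only if
  \begin{equation}\label{eq:W}\tag{W}
    \text{there is $C<\infty$ such that $\sup\Phi-\Phi(t)\leq C\rho(t)$ for all
      $t>0$.}
  \end{equation}
\end{cor}

\begin{proof}
  Under \eqref{eq:W}, we have $\De_1\leq C\rho(f^*)$ for any envelope, and
  Theorem \ref{th:test}(a) applies. Otherwise, Lemma \ref{le:growth}(c) below
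  with $\la=1$ provides $f^*$ and $K$ such that $P^*\De_1=\infty$, and Theorem
  \ref{th:test}(c) applies.
\end{proof}

The conditions simplify when $\Psi$ is convex. For smooth $\Phi$, this means
that $u\Phi'(u)$ is non-decreasing, which is among the conditions given in
\cite{cc} for the contrast to be concave.

\begin{cor}[Convex penalties]\label{co:convex}
  Assume that $\Psi$ is convex. Then \eqref{eq:G} holds if and only if
  $\Psi(u)/u$ is bounded. If moreover $\Psi(2u)\leq C'\Psi(u)$ for some $C'$
  and all $u$, then
  $$
  P^*\De_{1/2}<\infty\iff P^*\bigl(\Psi(K)/K\bigr)<\infty.
  $$
\end{cor}

\begin{proof}
  The function $\rho\geq1$ is non-decreasing, which gives the first claim. For
  $u\leq K$, we have $\Phi(u)-\Phi(u/2)\leq2\Psi(u)/u\leq2\Psi(K)/K$, so that
  $\De_{1/2}\leq2\Psi(K)/K$. On the set $\{K\geq2f^*\}$,
  $$
  \De_{1/2}\geq\Phi(K)-\Phi(3K/4)\geq\frac{\Psi(K)-\Psi(3K/4)}{K}
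  \geq\frac{\Psi(K)}{4K}.
  $$
  On its complement, $\Psi(K)/K\leq\Psi(2f^*)/(2f^*)\leq C'\rho(f^*)$, which is
  $P^*$-integrable.
\end{proof}

For instance, take $\Phi(u)=\log^2(1+u)$ and $f^*$ bounded. The exact condition
is $P^*\log^2(1+K)<\infty$ for arbitrary models, and $P^*\log(1+K)<\infty$ for
convex ones. Among the powers, the logarithm is the only function for which
convexity makes a difference.

\begin{cor}[Powers]\label{co:pow}
  Let $\Phi=\Phi_\al$ be as in Example \ref{xp:pow}.
  \begin{enumerate}
  \item[(a)] If $-1<\al<0$, strong consistency holds in every model.
  \item[(b)] If $\al=0$, it holds in every convex or concave model, but not in
    every model.
  \item[(c)] If $\al>0$, it fails in some mixture model. The exact envelope
    condition is $P^*K^\al<\infty$, both for convex models and for arbitrary
    ones.
  \end{enumerate}
\end{cor}

\begin{proof}
  Here $\rho(u)=1+u^\al/(1+\al)$. Thus \eqref{eq:G} holds exactly when
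  $\al\leq0$, and \eqref{eq:W} exactly when $\al<0$. For $\al>0$, Corollary
  \ref{co:convex} gives the test for convex models. The other test is the
  same, since $\al\De_1=K^\al-(f^*)^\al$ and
  $P^*(f^*)^\al=(1+\al)J(f^*)<\infty$.
\end{proof}

Part (b) is the classical case, due to the authors cited in the Introduction.

\section{Power divergences and mixture models}

For mixtures, Theorem \ref{th:phi}(a) reads as follows.

\begin{cor}[Mixtures]\label{co:mix}
  Under \eqref{eq:G}, in every identifiable mixture model and at every $\te^*$
  with $J(f^*)<\infty$, asymptotic $\Phi$-estimators converge weakly to
  $\te^*$, a.s. If $\Psi(u)\leq Cu$, this holds at every $\te^*$.
\end{cor}

Thus the shifted logarithm of Example \ref{xp:shift} is consistent under the
same assumptions as maximum likelihood. The positive powers are consistent for
bounded kernels, such as the Gaussian location kernel, by Corollary
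\ref{co:pow}(c). The next example shows that this is unstable. One kernel
defeats all the positive powers, at all the mixing distributions.

Let $\cX=\cZ=\dR$, let $Q$ be Lebesgue measure, and let $\varphi$ be the
standard normal density. Fix $c\in(0,1/4]$, put $h(z):=\exp((z^+)^4)-1$ and
$w(z):=c\exp(-|z|^5)$, and define
$$
k(x,z):=\bigl(1-h(z)w(z)\bigr)\varphi(x-z)
+h(z)\Bigl(1-\frac{|x-z|}{w(z)}\Bigr)^+.
$$

\begin{prop}[Perturbed Gaussian kernel]
  This kernel defines an identifiable mixture model. For $1\leq p<\infty$,
  there is a constant $C_p$, independent of $c$, such that
  \begin{equation}\label{eq:close}
    \sup_z\|k(\cdot,z)-\varphi(\cdot-z)\|_p\leq C_p\,c^{1/p}.
  \end{equation}
  For every $\al>0$ and every $\te^*\in\cM_1(\dR)$, all asymptotic
  $\Phi_\al$-estimators converge vaguely to the null measure, a.s., and
  $\|f_{\hte_n}-f^*\|_1\to2$ a.s.
\end{prop}

\begin{proof}
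  We have $hw\leq2c\leq1/2$, so $k(\cdot,z)$ is a positive probability density.
  Clearly $k(x,\cdot)$ is continuous and vanishes at infinity. The norm in
  \eqref{eq:close} is at most $h(z)w(z)\|\varphi\|_p+h(z)w(z)^{1/p}$, which
  gives the bound. By Minkowski's inequality, $J$ is then bounded on the model
  for each $\al>0$. On $(-\infty,-1)$, the density $f_\te$ coincides with the
  real analytic function $\varphi*((1-hw)\te)$. It therefore determines the
  measure $(1-hw)\te$, and hence $\te$.

  If $z>x^+$ and $|x-z|\leq w(z)$, then $z^4-(x^+)^4\leq4z^3w(z)\leq1$. It
  follows that $k(x,z)\leq4\exp((x^+)^4)$ for all $x$ and $z$. Let
  $Y_n:=\max_{i\leq n}X_i$ and $T_n:=\exp((Y_n^+)^4)$. Then
  $f_\te(X_i)\leq4T_n$ for all $\te$ and all $i\leq n$. Since
  $f^*\geq\frac12\varphi*\te^*$, we have $P^*((y,\infty))\geq e^{-y^2}$ for
  large $y$. By the Borel--Cantelli lemma, a.s.\ $Y_n\geq(\frac12\log n)^{1/2}$
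  for large $n$. Thus $T_n$ grows faster than any power of $n$.

  Fix $R,\eta>0$, and let $\te$ satisfy $\te([-R,R])\geq\eta$. Let $\te'$ be
  obtained from $\te$ by moving all the mass of $[-R,R]$ to the point $Y_n$.
  With $C_R:=\sup_{x,|z|\leq R}k(x,z)<\infty$, we have, for large $n$,
  $$
  f_{\te'}\geq f_\te-C_R
  \quad\text{and}\quad
  f_{\te'}(Y_n)\geq f_\te(Y_n)+\eta(T_n-1)-C_R\geq f_\te(Y_n)+\eta T_n/2.
  $$
  At $Y_n$, the value of $\Phi_\al(f)$ therefore increases by at least
  $c_1T_n^\al$, where $c_1:=\min_{0\leq y\leq4}((y+\eta/2)^\al-y^\al)/\al>0$.
  At each other observation, it decreases by at most $c_2T_n^{(\al-1)^+}$,
  where $c_2$ depends only on $\al$ and $C_R$. Hence
  $$
  M_n(\te')-M_n(\te)\geq\frac{c_1T_n^\al}{n}-c_2T_n^{(\al-1)^+}
  -\sup_{\xi\in\Te}J(f_\xi).
  $$
  The right hand side does not depend on $\te$ and tends to $+\infty$ a.s. So
  $\hte_n([-R,R])<\eta$ for large $n$, which proves the vague convergence.
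  Finally, for a bounded interval $I$, the function $z\mapsto\int_Ik(x,z)\,dx$
  is bounded and vanishes at infinity. Thus $\int_If_{\hte_n}\,dx\to0$ for
  every such $I$, and the last claim follows.
\end{proof}

\begin{rem}[Scope of the envelope test]
  Theorem \ref{th:test} concerns all the models with a given envelope. A
  particular model may do better, because the penalty $J$ can keep the
  estimator in a smaller model. For example, mixtures of exponential densities
  on $(0,\infty)$ have smallest envelope $K(x)=1/(ex)$, and $P^*K=\infty$.
  However, a non-increasing $f$ satisfies
  $f(x)\leq\|f\|_{1+\al}\,x^{-1/(1+\al)}$. For $\Phi=\Phi_\al$ with $\al>0$,
  this gives
  $$
  M_n(f)\leq\frac{\|f\|_{1+\al}^\al}{\al}\,\dP_n\bigl(x^{-\al/(1+\al)}\bigr)
  -\frac{\|f\|_{1+\al}^{1+\al}}{1+\al}+1,
  $$
  while $M_n(f^*)\geq-J(f^*)$. If $P^*(x^{-\al/(1+\al)})<\infty$, then a.s.\
  $\|f_{\hte_n}\|_{1+\al}$ is eventually below a constant
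  $R\geq\|f^*\|_{1+\al}$. Corollary \ref{co:pow}(c) applies to the submodel
  $\{\|f_\te\|_{1+\al}\leq R\}$, with envelope $Rx^{-1/(1+\al)}$, and gives
  consistency. For $\al=1$, this is the moment condition used in \cite{bw}.
\end{rem}

\section{Proof of main results}
\label{se:proof}

The first two Lemmas give the positive results. Theorem 2.1 of \cite{cc} does
not apply directly, because $\te\mapsto J(f_\te)$ need not be continuous. We
also need a margin which does not depend on $\la$.

\begin{lem}[Contraction]\label{le:contr}
  Consider a model with envelope $K$, and let $\ep>0$. There is $\kappa>0$ such
  that, for every $\la\in[1/2,1]$ with $P^*\De_\la<\infty$, a.s.
  $$
  \varlimsup_{n\to\infty}\ \sup_\te\
  \Bigl(M_n(f_\te)-M_n\bigl(\la f^*+(1-\la)f_\te\bigr)\Bigr)\leq-\kappa,
  $$
  where the supremum is over all $\te\in\Te$ such that $J(f_\te)<\infty$ and
  $\|f_\te-f^*\|_1\geq\ep$.
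\end{lem}

\begin{proof}
  The set $F:=\{\te\in\bTe:Q(f^*-f_\te)^+\geq\ep/2\}$ is closed by dominated
  convergence, hence compact. It contains the parameters in the statement,
  because $Qf_\te\leq1$. For $t>0$ and $u\geq0$, put $b:=\la t+(1-\la)u$ and
  $$
  r_\la(t,u):=\Psi(u)-\Psi(b)-t\bigl(\Phi(u)-\Phi(b)\bigr)
  =\int_b^u\!(v-t)\,d\Phi(v).
  $$
  This is the integral of $|v-t|$ against $d\Phi$ over the interval between $b$
  and $u$. It takes values in $[0,\infty]$, is continuous in $u$, is
  non-decreasing in $\la$, and is positive for $u\neq t$. By Fatou's lemma,
  $\te\mapsto Qr_{1/2}(f^*,f_\te)$ is lower semi-continuous. It is positive on
  $F$, so there is $\kappa\in(0,\infty)$ such that
  \begin{equation}\label{eq:margin}
    Qr_\la(f^*,f_\te)>\kappa
    \quad\text{for all $\te\in F$ and all $\la\in[1/2,1]$.}
  \end{equation}

  Now fix $\la$ with $P^*\De_\la<\infty$. For $\te\in\bTe$, let
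  $$
  b_\te:=\la f^*+(1-\la)f_\te,\qquad
  d_\te:=\Phi(f_\te)-\Phi(b_\te),\qquad
  \Gamma(\te):=Q\bigl(\Psi(f_\te)-\Psi(b_\te)\bigr).
  $$
  By considering separately the cases $f_\te\geq f^*$ and $f_\te<f^*$, we get
  $$
  d_\te\leq\De_\la
  \quad\text{and}\quad
  \Psi(f_\te)-\Psi(b_\te)\geq-\Psi(f^*).
  $$
  Consequently $P^*d_\te\in[-\infty,\infty)$,
  $\Gamma(\te)\in(-\infty,\infty]$, and
  $\Gamma(\te)-P^*d_\te=Qr_\la(f^*,f_\te)$. Moreover, $\Gamma$ is lower
  semi-continuous by Fatou's lemma.

  Let $\te\in F$. By \eqref{eq:margin}, there is $y\in\dR$ with $P^*d_\te<y$
  and $\Gamma(\te)>y+\kappa$. As an open ball $V$ shrinks to its center $\te$,
  the measurable function $\sup_{\xi\in V}d_\xi\leq\De_\la$ decreases to
  $d_\te$. For $V$ small enough, we thus have $P^*\sup_{\xi\in V}d_\xi<y$, and
  $\Gamma>y+\kappa$ on $V$. The law of large numbers gives
  $$
  \varlimsup_{n\to\infty}\ \sup_{\xi\in V}\bigl(\dP_nd_\xi-\Gamma(\xi)\bigr)
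  \leq-\kappa\quad\text{a.s.}
  $$
  Finitely many such balls cover $F$, so the same bound holds with $F$ in place
  of $V$. Finally, if $\te\in\Te$ and $J(f_\te)<\infty$, then
  $J(b_\te)\leq J(f_\te)+J(f^*)<\infty$, and
  $$
  M_n(f_\te)-M_n(b_\te)=\dP_nd_\te-\Gamma(\te)+\la(Qf_\te-1)
  \leq\dP_nd_\te-\Gamma(\te).
  $$
  This proves the Lemma.
\end{proof}

In a concave model, the density at the point
$a_\la^*(\te):=\la\te^*+(1-\la)\te$ may exceed $\la f^*+(1-\la)f_\te$. This
excess can only increase the likelihood, but for general $\Phi$ it may lower
the contrast through $J$. The next Lemma shows that the loss is uniformly
small.

\begin{lem}[Concave models]\label{le:conc}
  Assume \eqref{eq:G}, and consider a concave model with $J(f_\te)<\infty$ for
  all $\te$. Then
  $$
  \eta(\la):=\sup_{\te\in\Te}J\bigl(f_{a^*_\la(\te)}\bigr)-J(\la f^*)
  \longrightarrow0\quad\text{as }\la\uparrow1.
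  $$
\end{lem}

\begin{proof}
  We have $\eta\geq0$, and $J(\la f^*)\uparrow J(f^*)$. If the claim fails,
  there are $\ep>0$, points $\te_l\in\Te$, and numbers $\la_l<1$ with
  $\sum_l(1-\la_l)\leq1/2$, such that $g_l:=f_{a^*_{\la_l}(\te_l)}$ satisfies
  $J(g_l)\geq J(f^*)+\ep$ for all $l$. Put
  $$
  \xi_L:=\te^*+\sum_{l\leq L}(1-\la_l)(\te_l-\te^*)\in\Te.
  $$
  For $l\leq L$, the point $2\xi_L-a^*_{\la_l}(\te_l)$ is a convex combination
  of $\te^*,\te_1,\ldots,\te_L$. Thus $\xi_L$ is the midpoint of
  $a^*_{\la_l}(\te_l)$ and a point of $\Te$. Concavity and positivity give
  $g_l\leq2f_{\xi_L}$. If $\xi\in\Te$ is a limit point of $(\xi_L)$, then
  $g_l\leq2f_\xi$ for every $l$. By \eqref{eq:G},
  $$
  \Psi(g_l)\leq\Psi(2f_\xi)\leq2C\bigl(f_\xi+\Psi(f_\xi)\bigr),
  $$
  and the right hand side is $Q$-integrable. Furthermore $g_l\geq\la_lf^*$, and
  $Q(g_l-\la_lf^*)\leq1-\la_l$ is summable, so that $g_l\to f^*$ almost
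  everywhere. Dominated convergence yields $J(g_l)\to J(f^*)$, a contradiction.
\end{proof}

The next two Lemmas give the negative results. The first chooses the height $U$
of the spikes so that losing any fixed fraction of their weight has an infinite
mean cost. For a measurable $U$ with $f^*\leq U\leq K$, and for $s\in[0,1)$,
write
$$
D_s:=\Phi(U)-\Phi\bigl(f^*+s(U-f^*)\bigr).
$$
These functions are non-negative, and non-increasing in $s$.

\begin{lem}[Heights]\label{le:height}
  If $P^*\De_{1/2}=\infty$, then $U$ can be chosen so that $P^*D_s=\infty$ for
  every $s\in[0,1)$.
\end{lem}

\begin{proof}
  By searching through the values $f^*+q(K-f^*)$ with $q\in[0,1]$ rational, we
  find a measurable $v$ such that $f^*\leq v\leq K$ and
  $\Phi(v)-\Phi((v+f^*)/2)\geq\De_{1/2}/2$. Since $\De_{1/2}$ is finite and not
  integrable, there are levels $0=c_0<c_1<\cdots$, tending to infinity, such
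  that the sets $E_r:=\{c_{r-1}\leq\De_{1/2}<c_r\}$ satisfy
  $P^*(\De_{1/2}\ind_{E_r})\geq r$.

  On $E_r$, the points $v_i:=f^*+2^{-i/r}(v-f^*)$, $0\leq i\leq r$, go from $v$
  to $(v+f^*)/2$. So there is a smallest $i=i(x)<r$ with
  $\Phi(v_i)-\Phi(v_{i+1})\geq\De_{1/2}/(2r)$. Set $U:=v_i$. Then
  $v_{i+1}=f^*+2^{-1/r}(U-f^*)$. Hence $P^*(D_s\ind_{E_r})\geq1/2$ whenever
  $2^{-1/r}\geq s$. For each $s<1$, this holds for all large $r$.
\end{proof}

\begin{lem}[Spikes]\label{le:spike}
  Assume that $Q$ is atomless. Let $U$ be measurable with $f^*\leq U\leq K$,
  and let $s_1\leq s_2\leq\cdots$ be numbers in $[0,1)$ such that
  $P^*D_{s_r}=\infty$ for every $r$. Then there is an identifiable mixture
  model over $[0,1]$, with envelope $K$, with $f_{\de_0}=f^*$ and
  $\sup_\te J(f_\te)<\infty$, such that a.s., for every $z<1$ and every $r$,
  \begin{equation}\label{eq:gap}
    \sup_{z'\in[0,1]}M_n(\de_{z'})
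    -\sup\bigl\{M_n(\te):\te((z,1])\leq s_r\bigr\}\longrightarrow+\infty.
  \end{equation}
\end{lem}

\begin{proof}
  \emph{Step 1: a reserved set.} Put $H:=D_0=\Phi(U)-\Phi(f^*)$. Since
  $P^*H=\infty$, the set $\{U>f^*\}$ is not null. For some $c\in(0,1)$, the set
  $$
  B:=\{2c\leq f^*\leq1/c,\ U\geq f^*+c,\ H\leq1/c\}
  $$
  therefore satisfies $0<Q(B)<\infty$. Note that $K\geq f^*+c$ on $B$. We now
  redefine $U:=f^*$ on $B$. The functions $D_s$ were bounded on $B$, so we
  still have $P^*D_{s_r}=\infty$, and now $H=D_s=0$ on $B$. Since $Q$ is
  atomless, $B$ can be partitioned into sets $B_0$ and $B_j^+,B_j^-$, $j\geq1$,
  of positive measure, with $Q(B_j^+)=Q(B_j^-)$.

  To control the penalty, define
  $$
  \Lambda:=U-f^*+\sup_{0<s\leq1}\frac1s
  \Bigl(\Psi\bigl(f^*+s(U-f^*)\bigr)-\Psi(f^*)-f^*\Bigr)^+.
  $$
  This function is measurable. It is finite because $\Psi$ is continuous and
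  $f^*>0$, so that the positive part vanishes for small $s$. By definition,
  \begin{equation}\label{eq:Lambda}
    \Psi\bigl(f^*+s(U-f^*)\bigr)\leq\Psi(f^*)+f^*+s\Lambda
    \quad\text{for }0\leq s\leq1.
  \end{equation}

  \emph{Step 2: the supports of the spikes.} For each $r$, we have
  $\dP_nD_{s_r}\to\infty$ a.s. Choose integers $n_1<n_2<\cdots$ such that, with
  probability at least $1-2^{-r}$, one has $\dP_nD_{s_r}\geq3r$ for all
  $n\geq n_r$. Let $a_n:=r$ for $n_r\leq n<n_{r+1}$, and $a_n:=1$ for $n<n_1$.
  Then $a_n\to\infty$. Choose also numbers $b_n$ so large that
  $A_n:=\{H\leq b_n,\ \Lambda\leq b_nf^*\}$ satisfies $P^*(A_n^c)\leq n^{-3}$.
  By the Borel--Cantelli lemma and the monotonicity of $D_s$ in $s$, a.s., for
  every $r$ and all large $n$,
  \begin{equation}\label{eq:event}
    \dP_nD_{s_r}\geq3a_n
    \quad\text{and}\quad
    X_1,\ldots,X_n\in A_n.
  \end{equation}

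  On $W_n:=A_n\cap\{H>a_n\}$, the measure $\Lambda\,dQ$ is finite and atomless.
  Partition $W_n$ into finitely many cells, each of mass at most $cQ(B_0)/n^2$
  for this measure. Let $\cS_n$ be the finite family of unions of at most $n$
  of these cells, including the empty union. List the members of $\cS_1$, then
  those of $\cS_2$, and so on, as a sequence $S_1,S_2,\ldots$, and put
  $S_0:=\emptyset$. These sets are disjoint from $B$, and they have the
  following properties.
  \begin{enumerate}
  \item[(i)] $Q(\Lambda\ind_{S_l})\leq cQ(B_0)$, and $Q(\Lambda\ind_{S_l})\to0$
    as $l\to\infty$.
  \item[(ii)] Each $x$ belongs to finitely many $S_l$, since $H(x)>a_n$ for
    only finitely many $n$.
  \item[(iii)] The function $H$ is bounded on each $S_l$.
  \end{enumerate}

  \emph{Step 3: the kernel.} Let $z_l:=1-2^{-l}$ for $l\geq0$. Define
  $\si(x,z_l):=\ind_{S_l}(x)$, interpolate linearly in $z$ on each
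  $[z_l,z_{l+1}]$, and set $\si(x,1):=0$. By (ii), $\si(x,\cdot)$ is continuous
  on $[0,1]$. By (i), the function $e(z):=Q(\si(\cdot,z)(U-f^*))$ is continuous
  and at most $cQ(B_0)$. Put
  $$
  k(\cdot,z):=f^*+\si(\cdot,z)(U-f^*)-\frac{e(z)}{Q(B_0)}\ind_{B_0}
  +c\sum_{j\geq1}z^j\bigl(\ind_{B_j^+}-\ind_{B_j^-}\bigr).
  $$
  Then $k(x,\cdot)$ is continuous, $k(\cdot,0)=f^*$, and $Qk(\cdot,z)=1$. On
  $B$, we have $|k-f^*|\leq c$, and outside $B$, we have $f^*\leq k\leq U$.
  Thus $0<k\leq K$. On $B_j^+$, we have $f_\te-f^*=c\int z^j\,d\te(z)$. A
  probability measure on $[0,1]$ is determined by its moments, so the model is
  identifiable.

  Outside $B$, we have $f_\te=f^*+\si_\te(U-f^*)$, where
  $\si_\te:=\int\si(\cdot,z)\,d\te(z)$ takes values in $[0,1]$. On $B$, we have
  $c\leq f_\te\leq c+1/c$. By \eqref{eq:Lambda} and (i),
  $$
  J(f_\te)\leq J(f^*)+1+cQ(B_0)+\Psi(c+1/c)\,Q(B)=:C_1<\infty.
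  $$

  \emph{Step 4: comparison of the contrasts.} Fix $z<1$ and $r$, and choose $L$
  with $z_L\geq z$. Take $n$ so large that \eqref{eq:event} holds and, by
  (iii), that $S_1,\ldots,S_L$ are disjoint from $\{H>a_n\}$. Let
  $S_l\in\cS_n$ be the union of the cells of $W_n$ which contain one of
  $X_1,\ldots,X_n$. Let $\te$ satisfy $\te((z,1])\leq s_r$. We bound
  $$
  \gamma_i:=\Phi\bigl(k(X_i,z_l)\bigr)-\Phi\bigl(f_\te(X_i)\bigr),
  \qquad i\leq n,
  $$
  from below in three cases.
  \begin{itemize}
  \item If $H(X_i)>a_n$, then $X_i\in S_l$, and $k(X_i,z_l)=U(X_i)$. Moreover
    $\si(X_i,\cdot)$ vanishes on $[0,z_L]$, so $\si_\te(X_i)\leq s_r$. Hence
    $\gamma_i\geq D_{s_r}(X_i)$.
  \item If $H(X_i)\leq a_n$ and $X_i\notin B$, both densities lie between $f^*$
    and $U$ at $X_i$. Hence $\gamma_i\geq-H(X_i)\geq D_{s_r}(X_i)-2a_n$.
  \item If $X_i\in B$, then $\gamma_i\geq-C_2=D_{s_r}(X_i)-C_2$, where
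    $C_2:=\Phi(c+1/c)-\Phi(c)$.
  \end{itemize}
  Averaging over $i$ and using $0\leq J\leq C_1$, we obtain
  $$
  M_n(\de_{z_l})-M_n(\te)\geq\dP_nD_{s_r}-2a_n-C_2-C_1\geq a_n-C_1-C_2.
  $$
  This bound does not depend on $\te$, and \eqref{eq:gap} follows.
\end{proof}

The last Lemma relates the integral tests to the growth of $\Phi$. For
$\la\in(0,1]$ and $t>0$, let
$$
G_\la(t):=\sup_{u\geq t}\Bigl(\Phi(u)-\Phi\bigl(\la t+(1-\la)u\bigr)\Bigr)
\in[0,\infty].
$$
Thus $\De_\la\leq G_\la(f^*)$ for any envelope, and \eqref{eq:W} says that
$G_1/\rho$ is bounded.

\begin{lem}[Growth]\label{le:growth}\leavevmode
  \begin{enumerate}
  \item[(a)] If \eqref{eq:G} holds, then $G_\la\leq C\rho/(1-\la)$ for all
    $\la\in(0,1)$.
  \item[(b)] If $G_{1/2}/\rho$ is bounded, then \eqref{eq:G} holds.
  \item[(c)] Let $\la\in(0,1]$. If $\sup G_\la/\rho=\infty$, then on some
    interval with Lebesgue measure there are a positive probability density
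    $f^*$ with $J(f^*)<\infty$ and a finite measurable $K\geq f^*$ such that
    $P^*\De_\la=\infty$.
  \end{enumerate}
\end{lem}

\begin{proof}
  (a) For $u\geq t$, the quantity in the supremum is at most
  $$
  \Phi(u)-\Phi\bigl((1-\la)u\bigr)\leq\frac{\Psi(u)}{(1-\la)u}
  \leq\frac{C\rho(t)}{1-\la}.
  $$

  (b) Assume that $G_{1/2}\leq C'\rho$, and let $0<s<u$. Put $t:=s/2$ and
  $u_i:=t+2^{-i}(u-t)$. Since $u_{i+1}=(u_i+t)/2$,
  $$
  \Psi(u_i)-\Psi(u_{i+1})\leq u_i\bigl(\Phi(u_i)-\Phi(u_{i+1})\bigr)
  \leq u_iG_{1/2}(t).
  $$
  Let $I$ be the first index with $u_I\leq s$. For $i<I$, we have $u_i>2t$, so
  $u_i<2(u_i-t)\leq2^{1-i}u$. Summing over $i<I$ gives
  $\Psi(u)\leq\Psi(s)+4uG_{1/2}(s/2)$. Since $\rho(s/2)\leq2\rho(s)$, we
  conclude that $\rho(u)\leq(1+8C')\rho(s)$.

  (c) For $j\geq1$, choose $t_j\leq u_j$ such that
  $$
  \Phi(u_j)-\Phi\bigl(\la t_j+(1-\la)u_j\bigr)\geq2^j\rho(t_j).
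  $$
  Let $p_j:=\beta2^{-j}/\rho(t_j)$, where $\beta>0$ is chosen so that
  $\sum_jp_j=1$. Let $\cX$ be the union of consecutive disjoint intervals $I_j$
  of lengths $p_j/t_j$, and set $f^*:=t_j$ and $K:=u_j$ on $I_j$. Then
  $P^*(I_j)=p_j$. Therefore $1+J(f^*)=\sum_jp_j\rho(t_j)=\beta<\infty$, while
  $P^*\De_\la\geq\sum_j\beta=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:test}]
  (a) Take $\la=1/2$ in the first case and $\la=1$ in the second. In both
  cases, $\la f^*+(1-\la)f_\te$ belongs to the model, so its contrast is at
  most $\sup_\Te M_n$. A.s., $J(f_{\hte_n})$ is finite for large $n$. By Lemma
  \ref{le:contr}, for each $\ep>0$, a.s.\ $\|f_{\hte_n}-f^*\|_1<\ep$ for large
  $n$. Let $\ep$ tend to zero along a sequence.

  (b) Take $U$ from Lemma \ref{le:height}, and apply Lemma \ref{le:spike} with
  $s_r=1-1/r$. By \eqref{eq:gap}, a.s., for every $z<1$ and every $r$, we have
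  $\hte_n((z,1])>1-1/r$ for large $n$. Thus $\hte_n\to\de_1$.

  (c) Apply Lemma \ref{le:spike} with $U=K$ and $s_r=0$ for all $r$. This is
  allowed because $D_0=\De_1$. Keep only the submodel $f_z:=k(\cdot,z)$,
  $z\in[0,1]$. By \eqref{eq:gap}, a.s., for every $z<1$, the estimators
  eventually lie in $(z,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:phi}]
  (a) By Lemma \ref{le:growth}(a), for any envelope and any $\la\in(0,1)$,
  $$
  P^*\De_\la\leq\frac{C\,(1+J(f^*))}{1-\la}<\infty.
  $$
  For convex models, the result follows from Theorem \ref{th:test}(a).

  Consider now a concave model with $J(f_\te)<\infty$ for all $\te$. Fix
  $\ep>0$, and take $\kappa$ from Lemma \ref{le:contr}. By Lemma \ref{le:conc},
  there is $\la\in[1/2,1)$ with $\eta(\la)\leq\kappa/2$. Concavity gives
  $f_{a^*_\la(\te)}\geq\la f^*+(1-\la)f_\te\geq\la f^*$. Since $\Phi$ and
  $\Psi$ are increasing,
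  $$
  M_n\bigl(\la f^*+(1-\la)f_\te\bigr)\leq M_n\bigl(a^*_\la(\te)\bigr)+\eta(\la)
  \leq\sup_\Te M_n+\kappa/2.
  $$
  Together with Lemma \ref{le:contr}, this yields
  $$
  \varlimsup_{n\to\infty}\ \sup_{\|f_\te-f^*\|_1\geq\ep}
  \Bigl(M_n(\te)-\sup_\Te M_n\Bigr)\leq-\kappa/2\quad\text{a.s.}
  $$
  As $\ep$ is arbitrary, strong consistency follows.

  (b) If \eqref{eq:G} fails, Lemma \ref{le:growth}(b) shows that
  $\sup G_{1/2}/\rho=\infty$. Lemma \ref{le:growth}(c) then gives $f^*$ and $K$
  with $J(f^*)<\infty$ and $P^*\De_{1/2}=\infty$, and Theorem \ref{th:test}(b)
  provides the required model.
\end{proof}

\end{document}
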